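\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathcal{Z}}
\newcommand\bs[1]{\boldsymbol{#1}}
\newcommand\vx{\bs{x}}
\newcommand\vy{\bs{y}}
\newcommand\vv{\bs{v}}
\newcommand\vf{\bs{f}}
\newcommand\vg{\bs{g}}
\newcommand\vF{\bs{F}}
\newcommand\vG{\bs{G}}
\newcommand\vJ{\bs{J}}
\newcommand\vV{\bs{V}}
\newcommand\vPhi{\bs{\Phi}}
\newcommand\vPi{\bs{\Pi}}
\newcommand\vxf{\vx_{\mathrm{f}}}
\newcommand\tf{t_{\mathrm{f}}}

\begin{document}

\title{A Short Proof of the Dimension Theorem for Switching Laws of State-Constrained Chain-of-Integrators Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
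A switching law lists the stages of a trajectory of a chain of integrators with bounded input and states. For laws with finitely many stages of positive duration that satisfy a counting condition, Wang et al.\ showed that the stage equations are independent. The dimension of the solution set is then the number of stages minus the total order of the constrained stages. This paper gives a short, self-contained proof of that theorem. A change of variables turns the equations into power sums, and one induction with Rolle's theorem shows that they are independent. The same argument, with one further count, proves that the terminal part of the counting condition is necessary and sufficient for independence. For fixed bounds and almost every terminal state, no counting condition is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{achine} tools, robots, and positioning stages are commonly modeled as chains of integrators with bounds on the input and on every state. A typical fast motion is a succession of stages. In each stage either the input is saturated or one state is held at its bound. The list of stages is called a switching law, and the durations are found by solving polynomial equations. It is therefore important to know how many degrees of freedom these equations leave.

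The problem is well understood without state constraints and in low order. Korobov and Sklyar \cite{KS} solved the time-optimal problem with only an input bound through the power moment problem. He et al.\ \cite{He} found the switching surfaces of the constrained triple integrator with zero terminal state, and Wang, Hu, and Jin \cite{WHJ} treated general boundary states.

For arbitrary order, Wang et al.\ \cite{W} developed a theory of switching laws whose central result is a dimension theorem \cite[Theorem 2 and Appendix A]{W}. Under a counting condition, the equations of a law $s_1\cdots s_N$ are independent and define a manifold of dimension $N-\sum_i|s_i|$, where $|s_i|$ is the order of the $i$-th stage. Subsequent works used the rank of related Jacobian matrices as an optimality test \cite{Wstate} and studied trajectories with infinitely many stages \cite{Wchat}. However, the proof of independence in \cite{W}, the only one known to the present writer, is long. It uses three auxiliary lemmas and four intermediate matrices, the last of which is a staircase of Vandermonde blocks. That matrix is then reduced by divided differences. Two rounds of the reduction are displayed, and its continuation is asserted.

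In approximation theory, such rank questions are usually settled by counting zeros. Rolle-type counts for piecewise polynomials go back to Birkhoff \cite{B} and were refined by Lorentz \cite{L}. Melkman \cite{M}, de Boor and Schoenberg \cite{BS}, and Goodman and Lee \cite{GL} extended the Budan--Fourier theorem to splines. Lemmas \ref{lem:zeros} and \ref{lem:gap} below are counts of this classical kind. The technique is not new, but both lemmas are proved here from scratch.

This paper applies zero counting to switching laws with finitely many stages of positive duration. Its contributions are as follows.
\begin{enumerate}
\item Section \ref{sec:dimension} proves the dimension theorem of \cite{W} in full, including the rank and manifold statements. The equations are written as power sums, as in the unconstrained moment method \cite{KS}, and one inequality replaces the divided-difference reduction. No result of \cite{W} is used.
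\item Section \ref{sec:exact} shows that the terminal part of the counting condition is necessary and sufficient for independence, and that it may be omitted for almost every terminal state. These additions are not needed in Section \ref{sec:dimension}.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

Let $0<M_0<\infty$ and $0<M_k\leq\infty$ for $1\leq k\leq n$. The time-optimal problem of order $n$ is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad&\tf,\\
\mathrm{s.t.}\quad&\dot x_1=u,\quad \dot x_k=x_{k-1}\quad(2\leq k\leq n),\\
&\vx(0)=\vx_0,\quad\vx(\tf)=\vxf,\\
&|u|\leq M_0,\quad|x_k|\leq M_k\quad(1\leq k\leq n).
\end{aligned}
\end{equation}
A constant input $u$ applied for time $t$ moves $\vx$ to
\[
\vf(\vx,u,t)=\vPhi(t)\vx+u\vg(t),\qquad \vg(t)=\left(t^k/k!\right)_{k=1}^n,
\]
where the transition matrix $\vPhi(t)$ is lower triangular with unit diagonal. The following notation is adapted from \cite{W}.

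\begin{definition}\label{def:law}
The \textbf{system behaviors} $\overline0$ and $\underline0$ are stages with $u\equiv M_0$ and $u\equiv-M_0$. For $k\geq1$ with $M_k<\infty$, the \textbf{constrained} behaviors $\overline k$ and $\underline k$ are stages with $x_k\equiv M_k$ and $x_k\equiv-M_k$, on which $u,x_1,\dots,x_{k-1}$ vanish. The order of a behavior is $|\overline k|=|\underline k|=k$. A \textbf{switching law} is a finite word $S=s_1\cdots s_N$ of behaviors with $s_i\neq s_{i+1}$.
\end{definition}

Write $m_i=|s_i|$, and let $u_i$ be the input on stage $i$. For a constrained stage, let $\vPi_i$ be the projection onto the first $m_i$ coordinates, and let $\vv_i=(0,\dots,0,\pm M_{m_i})\in\R^{m_i}$, with the sign of $s_i$.

Fix $\vx_N=\vxf$. The unknowns are the entry states $\vx_0,\dots,\vx_{N-1}$ and the durations $t_1,\dots,t_N$. The \textbf{stage equations} are
\begin{equation}\label{eq:stage}
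\begin{aligned}
\vF_i&\triangleq\vf(\vx_{i-1},u_i,t_i)-\vx_i=\bs0&&(1\leq i\leq N),\\
\vG_i&\triangleq\vPi_i\vx_{i-1}-\vv_i=\bs0&&(m_i>0).
\end{aligned}
\end{equation}
Denote their Jacobian matrix by $\vJ$ and their set of solutions with all $t_i>0$ by $\Z(S)$. An optimal trajectory of \eqref{eq:problem} with law $S$ gives a point of $\Z(S)$. Neither optimality nor the inequalities in \eqref{eq:problem} are needed below.

Let $\vPhi_i(t)$ be the leading $m_i\times m_i$ block of $\vPhi(t)$. It is invertible and fixes $\vv_i$. A constrained stage has $u_i=0$, so
\begin{equation}\label{eq:propagate}
\vPi_i\vf(\vx_{i-1},u_i,t)-\vv_i=\vPhi_i(t)\vG_i\quad\text{for all }t.
\end{equation}
In particular, $\vG_i=\bs0$ enforces the constraint on the whole stage.

At a solution, the rank of $\vJ$ is unchanged by a diffeomorphic change of unknowns, and by multiplication of the equations by a smooth invertible matrix function. For instance, $\vPi_i\vx_i-\vv_i=\vPhi_i(t_i)\vG_i-\vPi_i\vF_i$. It therefore makes no difference if the constraints are imposed at the exit states, as in \cite[Appendix A]{W}.

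\section{Dimension Analysis of Switching Laws}\label{sec:dimension}

Section \ref{subsec:power} expresses a dependence among the equations by polynomials with prescribed zeros. Section \ref{subsec:zeros} bounds the number of such zeros, and Section \ref{subsec:main} deduces the theorem.

For a real polynomial $p\neq0$, put $\nu(p)=1+\deg p$, and put $\nu(0)=0$. Then $\nu$ is subadditive, and $\nu(p')=\nu(p)-1$ whenever $p\neq0$.

\subsection{Power-Sum Form of the Stage Equations}\label{subsec:power}

\begin{lemma}\label{lem:adjacent}
If $\Z(S)\neq\varnothing$, then no two constrained stages are adjacent, and $c_j\triangleq u_j-u_{j+1}\neq0$ for $1\leq j<N$.
\end{lemma}
\begin{proof}
On a constrained stage, endpoints included, the position and sign of the first nonzero coordinate of the state determine the behavior. Two adjacent constrained stages would thus have the same behavior, which is excluded. Any other adjacent pair has inputs $M_0$ and $-M_0$, or $0$ and $\pm M_0$.
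\end{proof}

Let $\tau_i=t_{i+1}+\dots+t_N$ be the time remaining after stage $i$. On $\Z(S)$ one has $\tau_0>\tau_1>\dots>\tau_N=0$.

\begin{lemma}\label{lem:power}
At a point of $\Z(S)$, the rows of $\vJ$ are dependent if and only if there are polynomials $p_1,\dots,p_N$, not all zero, with $\nu(p_i)\leq m_i$, whose partial sums $P_j=p_1+\dots+p_j$ satisfy
\begin{equation}\label{eq:vanish}
P_j(\tau_j)=0\quad(1\leq j<N).
\end{equation}
\end{lemma}
\begin{proof}
Let $\vy_i=\vf(\vx_{i-1},u_i,\tau_{i-1})$ be the state that would be reached if stage $i$ were continued until the terminal time. Take $\vy_1,\dots,\vy_N,\tau_0,\dots,\tau_{N-1}$ as unknowns. This change is a diffeomorphism, since $t_i=\tau_{i-1}-\tau_i$ and $\vx_{i-1}=\vf(\vy_i,u_i,-\tau_{i-1})$.

Now $\vF_N=\vy_N-\vxf$, and for $i<N$,
\[
\vPhi(\tau_i)\vF_i=\vy_i-\vf(\vx_i,u_i,\tau_i)=\vy_i-\vy_{i+1}-c_i\vg(\tau_i).
\]
Also, $\vPhi_i(\tau_{i-1})\vG_i=\vPi_i\vy_i-\vv_i$ by \eqref{eq:propagate}. After telescoping and substitution, the stage equations become
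\begin{align}
\vy_i&=\vxf+\sum_{j=i}^{N-1}c_j\vg(\tau_j)&&(1\leq i\leq N),\label{eq:y}\\
v_{i,k}&=x_{\mathrm{f},k}+\sum_{j=i}^{N-1}c_j\frac{\tau_j^k}{k!}&&(1\leq k\leq m_i).\label{eq:power}
\end{align}
Their Jacobian matrix is $\left[\begin{smallmatrix}\bs I&*\\\bs0&\vV\end{smallmatrix}\right]$, where $\vV$ is the derivative of the right side of \eqref{eq:power} with respect to the $\tau_j$. Hence the rows of $\vJ$ are dependent exactly when those of $\vV$ are.

Combine the rows of $\vV$ with coefficients $\alpha_{i,k}$, and set $p_i(\tau)=\sum_{k=1}^{m_i}\alpha_{i,k}\tau^{k-1}/(k-1)!$. The entry of this combination in column $\tau_0$ is zero. Its entry in column $\tau_j$, $1\leq j<N$, is $c_jP_j(\tau_j)$. Since $c_j\neq0$, the lemma follows.
\end{proof}

\subsection{Zeros of a Sequence of Polynomials}\label{subsec:zeros}

A polynomial of degree $d$ has at most $d$ zeros. The next lemma allows the polynomial to change along the way: adding $p$ gains at most $\nu(p)$ further zeros.

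\begin{lemma}\label{lem:zeros}
Let $d,q\geq0$. Suppose that $Q_1,\dots,Q_q$ are real polynomials of degree exactly $d$, that $z_1>\dots>z_q$, and that $Q_j(z_j)=0$ for every $j$. Then
\[
q\leq d+D,\quad\text{where }D=\sum_{j=2}^{q}\nu(Q_j-Q_{j-1}).
\]
\end{lemma}
\begin{proof}
Use induction on $d$. The claim is trivial if $q=0$, which is forced when $d=0$. So let $d,q\geq1$, and let $E=\{j\geq2:Q_j=Q_{j-1}\}$. For each $j\in E$, Rolle's theorem gives a zero of $Q_j'$ in $(z_j,z_{j-1})$. These zeros decrease strictly with $j$, so the induction hypothesis applies to the subsequence $(Q_j')_{j\in E}$. By subadditivity, passing to a subsequence cannot increase the sum of $\nu$ over consecutive differences. Therefore
\begin{align*}
|E|&\leq d-1+\sum_{j=2}^{q}\nu(Q_j'-Q_{j-1}')\\
&=d-1+D-(q-1-|E|),
\end{align*}
because exactly $q-1-|E|$ of the differences $Q_j-Q_{j-1}$ are nonzero. Canceling $|E|$ gives $q\leq d+D$.
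\end{proof}

\subsection{The Dimension Theorem}\label{subsec:main}

\begin{theorem}[Wang et al.\ \cite{W}]\label{thm:main}
Let $S$ be a switching law with $\Z(S)\neq\varnothing$, and put $m_{N+1}=n$. Suppose that
\begin{equation}\label{eq:condition}
b-a>\min\{m_a,m_b\}+\sum_{a<j<b}m_j
\end{equation}
whenever $1\leq a<b\leq N+1$ and $m_a,m_b>0$. Then $\vJ$ has full row rank at every point of $\Z(S)$, and $\Z(S)$ is a smooth manifold of dimension
\begin{equation}\label{eq:dim}
\dim S=N-\sum_{i=1}^N|s_i|.
\end{equation}
Moreover, every stage adjacent to a constrained stage has order zero.
\end{theorem}
\begin{proof}
Suppose that the rows of $\vJ$ are dependent, and take $p_1,\dots,p_N$ from Lemma \ref{lem:power}. Let $r=\max_i\nu(p_i)$. Let $a$ be the first index attaining this maximum, and let $b$ be the second, with $b=N+1$ if there is no second. Then $1\leq r\leq\min\{m_a,m_b\}$.

For $a\leq j<b$, the only summand of $P_j$ of degree $r-1$ is $p_a$, so $P_j$ has degree exactly $r-1$. By \eqref{eq:vanish}, Lemma \ref{lem:zeros} applies to the $b-a-1$ polynomials $P_a,\dots,P_{b-2}$. Since $\nu(P_j-P_{j-1})=\nu(p_j)\leq\min\{m_j,r\}$, it gives
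\begin{equation}\label{eq:key}
b-a\leq r+\sum_{a<j<b}\min\{m_j,r\}.
\end{equation}
This contradicts \eqref{eq:condition}.

Thus \eqref{eq:stage} consists of $Nn+\sum_{i=1}^Nm_i$ independent equations in $N(n+1)$ unknowns. The implicit function theorem gives the manifold and \eqref{eq:dim}. The last assertion is Lemma \ref{lem:adjacent}.
\end{proof}

\section{Exact Condition for Independence}\label{sec:exact}

Inequality \eqref{eq:key} was derived without \eqref{eq:condition}. This section shows that the dynamics already exclude \eqref{eq:key} when $b\leq N$, so only the case $b=N+1$ requires a hypothesis.

\subsection{Stages Between Two Constrained Stages}

\begin{lemma}\label{lem:gap}
If $\Z(S)\neq\varnothing$, $1\leq a<b\leq N$, and $r$ is an integer with $1\leq r\leq\min\{m_a,m_b\}$, then
\[
b-a>r+\sum_{a<j<b}\min\{m_j,r\}.
\]
\end{lemma}
\begin{proof}
Take the trajectory given by a point of $\Z(S)$. Let $I$ be the open time interval between stages $a$ and $b$. Put $w_k=x_k$ for $k\geq1$, and put $w_0=u$, with value zero at the switching instants. For $0\leq k<r$, define
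\begin{itemize}
\item $L_k$, the number of indices $a<j<b$ with $m_j>k$;
\item $R_k$, the number of connected components of the open set $U_k=\{t\in I:w_k(t)\neq0\}$.
\end{itemize}
Each $R_k$ is finite because $w_k$ is piecewise polynomial, and $R_0+L_0=b-a-1$.

The function $w_k$ vanishes on stages $a$ and $b$ and on the $L_k$ stages just counted. Removing these closed stages from $I$ leaves $L_k+1$ open intervals, called gaps. By Lemma \ref{lem:adjacent}, every gap contains an unconstrained stage, on which $w_k$ has degree exactly $k$. So every gap contains a component of $U_k$, and in particular $R_{r-1}\geq1$.

Let $1\leq k<r$, and consider a gap containing $h\geq1$ components of $U_k$. On each component, $w_k$ is nonzero and vanishes at both ends, so its derivative $w_{k-1}$ takes both signs. Hence $w_{k-1}$ changes sign at least $h$ times in the gap. It also vanishes at the ends of the gap, which therefore contains at least $h+1$ components of $U_{k-1}$. Summing over the gaps gives
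\[
R_{k-1}\geq R_k+L_k+1.
\]
Adding these inequalities for $1\leq k<r$ yields
\[
b-a-1=R_0+L_0\geq r+\sum_{k=0}^{r-1}L_k.
\]
The last sum counts stage $j$ exactly $\min\{m_j,r\}$ times.
\end{proof}

\subsection{Terminal Condition}

\begin{theorem}\label{thm:exact}
Let $S$ be a switching law. At any point of $\Z(S)$, the matrix $\vJ$ has full row rank if and only if
\begin{equation}\label{eq:tail}
\sum_{j=a}^{N}m_j\leq N-a\quad\text{for every }a\leq N\text{ with }m_a>0.
\end{equation}
Consequently, Theorem \ref{thm:main} holds with \eqref{eq:condition} replaced by \eqref{eq:tail}, which is its case $b=N+1$.
\end{theorem}
\begin{proof}
The equations \eqref{eq:power} with $i\geq a$ involve only the $N-a$ unknowns $\tau_a,\dots,\tau_{N-1}$. There are $\sum_{j=a}^Nm_j$ of them, so \eqref{eq:tail} is necessary.

Conversely, a dependence gives $a,b,r$ satisfying \eqref{eq:key}, as in the proof of Theorem \ref{thm:main}. Lemma \ref{lem:gap} forces $b=N+1$. Since $r\leq m_a$, inequality \eqref{eq:key} then gives $N+1-a\leq\sum_{j=a}^Nm_j$, so \eqref{eq:tail} fails.
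\end{proof}

It is remarked in \cite[Appendix A]{W} that the terminal part of the hypothesis fails only for a null set of terminal states. The next corollary proves this, and removes the rest of the hypothesis as well.

\begin{corollary}\label{cor:generic}
Fix $n$ and $M_0,\dots,M_n$. For Lebesgue-almost every $\vxf\in\R^n$, the conclusions of Theorem \ref{thm:main} hold for every switching law with $\Z(S)\neq\varnothing$.
\end{corollary}
\begin{proof}
Fix $S$, and regard $\vxf$ as an additional unknown. In the proof of Lemma \ref{lem:power}, the new columns add the conditions $\sum_{i:m_i\geq k}\alpha_{i,k}=0$ for all $k$, that is, $P_N=0$. The largest degree among the $p_i$ must then occur twice. A dependence would thus give \eqref{eq:key} with $b\leq N$, contrary to Lemma \ref{lem:gap}. So zero is a regular value of the enlarged system on the open set where all $t_i>0$.

The parametric transversality theorem \cite[Ch.~2, \S3]{GP} states that if zero is a regular value of a smooth map $H(X,\xi)$, then it is a regular value of $H(\cdot,\xi)$ for almost every $\xi$. Apply it with $\xi=\vxf$. There are only countably many laws, so the union of the exceptional sets is null.
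\end{proof}

\section{Examples and Discussion}\label{sec:examples}

\subsection{Examples}

For $n=3$, the seven-stage S-curve has orders $0102010$ and satisfies \eqref{eq:condition}. Theorem \ref{thm:main} gives dimension $7-4=3$.

For $n=4$, consider the fifteen-stage S-curve
\[
S=\overline0\,\overline1\,\underline0\,\overline2\,\underline0\,\underline1\,\overline0\,\overline3\,\underline0\,\underline1\,\overline0\,\underline2\,\overline0\,\overline1\,\underline0.
\]
With $(M_0,\dots,M_4)=(1,1,2,8,\infty)$ and all $t_i=1$, it moves the origin to $\vxf=(0,0,0,64)$. No optimality is claimed for this motion. Condition \eqref{eq:condition} fails at $(a,b)=(6,10)$, where both sides equal $4$. However, \eqref{eq:tail} holds, so Theorem \ref{thm:exact} gives dimension $15-11=4$.

Without \eqref{eq:tail}, formula \eqref{eq:dim} itself can fail. Take $n=3$, $S=\overline2\,\underline0$, $M_0=M_2=1$, and $\vxf=(-1,\frac12,0)$. Equations \eqref{eq:power} reduce to $\tau_1=1$ and $\tau_1^2=1$, while $t_1$ is free. Thus $\Z(S)$ is a curve, although $N-\sum_i|s_i|=0$.

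\subsection{Discussion}

Apart from zero columns, scaling, and an affine change of the nodes, $\vV$ is the staircase matrix $\vJ_4$ of \cite[Appendix A]{W}. Here it is obtained by differentiating \eqref{eq:power}, and its rank follows from Lemma \ref{lem:zeros} with no further matrix operations.

As in \cite{W}, the dimension is that of the solution set of the stage equations, in the space of entry states and durations. Stages of zero duration, additional equations for isolated contacts with a bound (the tangent markers of \cite{W}), and chattering trajectories are outside the statements above.

\section{Conclusion}

The dimension theorem for finite switching laws with positive stage durations follows from a power-sum form of the stage equations and one induction with Rolle's theorem. A second count, applied to the trajectory, shows that the equations are independent exactly when the terminal condition \eqref{eq:tail} holds. For fixed bounds and almost every terminal state, every law that reaches that state satisfies this condition.

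\end{document}
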